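# How Many Equal Subpopulations Can a Sample Covariance Unmix? A Phase Transition of Eigenvectors in the Spiked Mixture Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spiked mixture model (SMM), an observation is Gaussian noise plus a random multiple of one of $K$ spikes. If the spikes are orthonormal and share one probability $p$ and one strength, the population covariance depends only on their span. We ask whether the sample covariance can nevertheless tell them apart. We take $n$ samples in dimension $d$, with $d/n\to\gamma$, a fixed supercritical weighted energy, and $np\gg\log K$. For $j\le K/2$, the $j$th principal component recovers the subpopulation with the $j$th largest sampled energy, as well as if it were alone, if and only if $pj^2\log(eK/j)\to0$. When $p\to0$, the expected number of subpopulations recovered by principal components has order
$$N_*=\min\big\{K,\ (p\log(2+pK^2))^{-1/2}\big\}.$$
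For uniformly oriented spikes, no list of $N$ vectors computed from the sample covariance recovers more than $O(N_*\log^4(2+N/N_*))$ of them in expectation. In a balanced mixture, $N_*\asymp\sqrt{K/\log K}$. The proof gives a necessary and sufficient gap condition for individual singular vectors at any rank $o(n)$. The count and its optimality extend to equicorrelated spikes when $K\to\infty$ and $pK^2\ge\log^4K$.

## I. Introduction

Principal component analysis (PCA) is a standard first step in imaging mass spectrometry and hyperspectral imaging, where a component is often read as the signature of one tissue type or material. The usual warning is that this reading fails for equally strong signals. The population covariance then has a repeated eigenvalue and singles out no basis of its eigenspace.

The spiked mixture model (SMM) [1] describes measurements in which each observation contains one of $K$ signals. Delacour and Van de Plas [2] showed that its outlying eigenvalues undergo a Baik–Ben Arous–Péché (BBP) transition [3], governed by a $K\times K$ Gram matrix $L$. They emphasize two situations that are natural for mixtures: repeated eigenvalues of $L$, and rare but intense subpopulations. Their results locate the outliers and do not describe the eigenvectors.

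We study the eigenvectors when these two situations meet. *If the subpopulations are exactly symmetric, how many of them can be identified from the sample covariance?*

The population covariance suggests that the answer is none. However, a subpopulation of probability $p$ is observed about $np$ times, so its energy in the sample fluctuates by $(np)^{-1/2}$. Noise couples two spikes only at the scale $n^{-1/2}$. Sampling error therefore breaks the symmetry along the true spikes, while noise mixes spikes with nearby energies. We determine which effect wins for each subpopulation. For orthonormal supercritical spikes with $p\to0$ and $np\gg\log K$, PCA recovers the subpopulations with extreme sampled energies, and their number has an order that does not depend on $n$. No other use of the sample covariance does substantially better.

Section II states the results and Section III proves them. Appendices A and B contain the supporting estimates, and Appendix C treats correlated spikes.

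### A. Related Works

The overlap between an isolated spike and its sample eigenvector was found in [4], [5]. For a fixed number of spikes, a repeated outlier splits according to a Gaussian matrix whose covariance involves fourth moments [6], and individual eigenvectors are controlled down to gaps $n^{-1/2+\epsilon}$ [7]. Huang [8] and Shmalo [9] allow rank $o(n)$. The recent work [9] determines the projector onto a cluster of spikes, and recovers individual vectors under an isolation hypothesis. Our Theorem II.4 works inside a cluster and is necessary and sufficient.

The competition described above is that of the Rosenzweig–Porter model, a random diagonal matrix plus a small Wigner matrix [10], [11]. Its localized phase was established in [12], and its extended phase in [13]–[15], at a polynomial distance from the transition. Benigni [14] proved a Lorentzian eigenvector profile in the bulk. Lee and Schnelli [16] proved partial localization of finitely many extreme eigenvectors for certain bounded potentials. Cipolloni, Erdős and Henheik [17] exhibit a mobility edge. Here the diagonal disorder arises from sampling, and the transition is located without polynomial or logarithmic loss at every rank. We know of no earlier count of the subpopulations identifiable from the sample covariance, or of a lower bound covering all estimators based on it.

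We borrow the method of resolvent characteristics from von Soosten and Warzel [13]. In our setting the characteristics solve the equation of Dozier and Silverstein [18]. Splitting a repeated eigenvalue by deliberately chosen random weights is a known device in independent component analysis [19]. In the SMM, the sample supplies such weights itself.

### B. Notation

- Limits are taken as $n\to\infty$. Limits of random quantities are in probability.
- Positive constants $c,C$ may change from line to line and do not depend on $n$.
- $\varphi$ and $\Phi$ are the standard normal density and distribution function.
- For $1\le j\le K$, we put $\bar j=\min(j,K+1-j)$ and $h_j=\sqrt{\log(eK/\bar j)}$.

## II. The Symmetric SMM and Its Unmixing Transition

Let $v_1,\dots,v_K\in\mathbb R^d$ be orthonormal. We observe $n$ independent copies of
$$
\mathbf y=\begin{cases}\alpha\sqrt\beta\,v_k+\varepsilon&\text{with probability }p,\text{ for each }k\le K,\\ \varepsilon&\text{with probability }1-Kp,\end{cases}\tag{1}
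$$
where $\alpha\sim\mathcal N(0,1)$ and $\varepsilon\sim\mathcal N(0,I_d)$ are independent. The balanced mixture is the case $p=1/K$. The parameters $K\ge2$, $p\le1/K$ and $\beta$ may depend on $n$, subject to
$$
d/n\to\gamma\in(0,\infty),\qquad p\beta=\eta>\sqrt\gamma\ \text{ fixed},\qquad np/\log K\to\infty.\tag{2}
$$
Thus $K=o(n)$, and the Gram matrix of the spikes in [2] is $L=\eta I_K$.

Let $S=\frac1n\sum_i\mathbf y_i\mathbf y_i^{\mathsf T}$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and unit eigenvectors $u_1,\dots,u_d$. The best overlap of spike $k$ with a leading component is
$$Q_k=\max_{i\le K}\langle u_i,v_k\rangle^2 .$$
A spike of weighted energy $\eta$ that is alone has limiting overlap [4], [5]
$$q=\frac{1-\gamma/\eta^2}{1+\gamma/\eta}.$$

The *sampled energy* of subpopulation $k$ is $\ell_k=\frac\beta n\sum\alpha_i^2$, summed over its observations. We write $(j)$ for the subpopulation with the $j$th largest sampled energy, and define
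$$
\varrho_j=K\varphi\Big(\Phi^{-1}\Big(\frac j{K+1}\Big)\Big)\asymp\bar j\,h_j,\qquad \tau_j=p\varrho_j^2\asymp p\,\bar j^{\,2}\log(eK/\bar j).
$$

**Theorem II.1 (Unmixing transition).** *Assume (1) and (2), and let $j=j(n)\le K$.*

*(a) If $\tau_j\to0$, then $\langle u_j,v_{(j)}\rangle^2\to q$ and $\sum_{k\ne(j)}\langle u_j,v_k\rangle^2\to0$.*

*(b) If $\tau_j\to\infty$, then $Q_{(j)}\to0$.*

*(c) If $\tau_j\to\tau\in(0,\infty)$, then $\mathbb P(\epsilon_n\le Q_{(j)}\le q-\epsilon_n)\to1$ for every sequence $\epsilon_n\downarrow0$.*

Since $p\le p\log(eK)\le p\log(e/p)$, we have $\tau_1\to0$ exactly when $p\to0$. In particular, when $K\to\infty$ the first principal component always picks out a single subpopulation.

This is a property of mixtures. The linear model $\sqrt\eta\sum_k\alpha_kv_k+\varepsilon$ has the same population covariance. By rotation invariance, it has $\max_k\langle u_1,v_k\rangle^2=O_P(K^{-1}\log K)$.

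**Theorem II.2 (Number of identifiable subpopulations).** *Assume (1), (2) and $p\to0$. Fix $\delta\in(0,q)$, and put $N_*=\min\{K,(p\log(2+pK^2))^{-1/2}\}$. The following hold for large $n$.*

*(a) $cN_*\le\mathbb E\,\#\{k:Q_k\ge\delta\}\le CN_*$.*

*(b) Suppose that $(v_1,\dots,v_K)$ is a uniformly random orthonormal frame. For any $N$, and any unit vectors $\hat v_1,\dots,\hat v_N$ that are measurable functions of $S$,*
$$
\mathbb E\,\#\Big\{k:\max_{l\le N}\langle\hat v_l,v_k\rangle^2\ge\delta\Big\}\le CN_*\log^4\Big(2+\frac N{N_*}\Big).
$$

By (b), a list that recovers $cN$ subpopulations must have length $N=O(N_*)$. The proof of (a) shows that the leading principal components form such a list with $N\asymp N_*$. Taking $N=K$, a fixed fraction of the subpopulations can be recovered from $S$ if and only if $pK^2=O(1)$.

The table illustrates the two theorems when $K\to\infty$ and $p=K^{-s}$.

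| Regime | Order of $N_*$ | Subpopulations of central rank |
|---|---|---|
| $s=1$ (balanced) | $\sqrt{K/\log K}$ | mixed |
| $1<s<2$ | $K^{s/2}/\sqrt{\log K}$ | mixed |
| $s=2$ | $K$ | partly mixed |
| $s>2$ | $K$ | unmixed |

The next result shows that $\tau_j$ measures the number of components over which a mixed subpopulation is spread.

**Theorem II.3 (Profile of a mixed subpopulation).** *Assume (1), (2) and $\tau_j\to\infty$. Assume also that $pK\to0$ or $\bar j/K\to0$. Put*
$$\Gamma_j=\frac{\pi(2\eta+1+\gamma)}{3(\eta^2-\gamma)}\,\tau_j .$$
*Then, for fixed $x_1<x_2$,*
$$
\sum_{i:\ x_1\le(i-j)/\Gamma_j\le x_2}\langle u_i,v_{(j)}\rangle^2\ \to\ \frac q\pi\int_{x_1}^{x_2}\frac{dx}{1+x^2}.
$$

The transition rests on a criterion for arbitrary deterministic signals. It places no bound on the other spikes, which may be subcritical or divergent.

**Theorem II.4 (Gap criterion).** *Let $S=(A+X)(A+X)^{\mathsf T}$, where $X$ is $d\times n$ with independent $\mathcal N(0,1/n)$ entries and $d/n\to\gamma$. Let $A=\sum_{k\le K}\sqrt{\ell_k}\,v_kf_k^{\mathsf T}$ be a deterministic singular value decomposition, with $\ell_1\ge\dots\ge\ell_K\ge0$ and $K=o(n)$. Suppose that $\ell_j\to\eta>\sqrt\gamma$, and put*
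$$D=\frac1n\sum_{k\ne j}\frac1{(\ell_k-\ell_j)^2}\in[0,\infty].$$

*(a) If $D\to0$, then $\langle u_j,v_j\rangle^2\to q$ and $\sum_{k\ne j}\langle u_j,v_k\rangle^2\to0$.*

*(b) If $\liminf D>0$, then $\mathbb P(Q_j\ge q-\epsilon_n)\to0$ for every sequence $\epsilon_n\downarrow0$.*

## III. Decomposition of the Data Matrix and Proof of the Transition

### A. Prelude

The matrix $Y=n^{-1/2}[\mathbf y_1\cdots\mathbf y_n]$ satisfies
$$
Y=A+X,\qquad A=\sum_{k\le K}\sqrt{\ell_k}\,v_kf_k^{\mathsf T},\qquad S=YY^{\mathsf T}.\tag{3}
$$
Here $f_k$ is the normalized vector with entries $\alpha_i$ on subpopulation $k$ and zero elsewhere. These vectors have disjoint supports, so they are orthonormal. If a subpopulation is empty, then $\ell_k=0$ and we complete the family arbitrarily.

Given $A$, we are in the setting of Theorem II.4. When a hypothesis on $A$ holds in probability, we apply results for deterministic $A$ along almost surely convergent subsequences.

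Weyl's inequalities and the Marchenko–Pastur law, with convergence of its upper edge, give
$$
\lambda_{K+1}\le\|X\|^2\to(1+\sqrt\gamma)^2,\qquad\lambda_K\ge\lambda_{2K}(XX^{\mathsf T})\to(1+\sqrt\gamma)^2.\tag{4}
$$
We use the constants
$$a=1-\gamma/\eta^2,\qquad\sigma^2=(2\eta+1+\gamma)/a,\qquad\lambda_*=(1+\eta)(1+\gamma/\eta).$$

The proof relies on four facts.

1. At scales larger than $n^{-1/2}$, the noise transports the resolvent along an explicit curve (Section III-B).
2. Spikes whose energies agree to within $n^{-1/2}$ can be rotated into each other at bounded cost in likelihood (Section III-C).
3. The sampled energies are spaced like independent Gaussian variables (Section III-E).
4. The sample covariance does not reveal the signs with which its eigenvectors combine into a spike (Section III-F).

### B. The resolvent near an outlier

In Sections III-B to III-D, $A$ is deterministic. For $t\in[0,1]$, let $X_t$ have independent Brownian entries of variance $t/n$. Put $Y_t=A+X_t$ and $S_t=Y_tY_t^{\mathsf T}$. For $z=z(n)$ with $y=\operatorname{Im}z>0$, define
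$$
m_0=\tfrac1n\operatorname{tr}(S_0-z)^{-1},\qquad b_t=1-tm_0,\qquad m_t=m_0/b_t,
$$
$$
z_t=b_t^2z+t(1-d/n)b_t,\qquad G_t=(S_t-z_t)^{-1}.
$$
We also use a smoothed count of the eigenvalues above $\operatorname{Re}z_t$:
$$
\Xi_t=\sum_i\chi\Big(\frac{\lambda_i(S_t)-\operatorname{Re}z_t}{\operatorname{Im}z_t}\Big),\qquad\chi(x)=\frac12+\frac1\pi\Big(\arctan x+\frac x{1+x^2}\Big).
$$

**Lemma III.1 (Transport).** *Suppose that $ny^2\to\infty$ and that, for all $t$,*
$$|z|+|m_0|\le C,\qquad\operatorname{Im}m_0\le Cy,\qquad|b_t|\ge c,\qquad\operatorname{Im}z_t\ge cy.$$
*Then:*

*(i) $\sup_t|\operatorname{tr}G_t-nm_t|=O_P(1/y)$.*

*(ii) If $P$ is a deterministic orthogonal projector with $y|\operatorname{tr}PG_0|=O(1)$, then $y\sup_t|\operatorname{tr}PG_t-b_t^{-1}\operatorname{tr}PG_0|\to0$.*

*(iii) $\Xi_1-\Xi_0=O_P(1+ny^3)$.*

The proof is in Appendix A. The hypotheses also give $\operatorname{Im}z_t\le Cy$ and $\operatorname{Im}m_t=\operatorname{Im}m_0/|b_t|^2\le Cy$. We apply the lemma using
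$$g(z)=\frac1n\sum_{k\le K}\frac1{\ell_k-z},\qquad m_0=g(z)-\frac{d-K}{nz}.$$

**Lemma III.2.** *In the setting of Theorem II.4, the following hold.*

*(a) Suppose that $z\to\eta$, $ny^2\to\infty$ and $\operatorname{Im}g(z)/y\to\kappa<\sigma^{-2}$. Then Lemma III.1 applies. Uniformly in $t$,*
$$
b_t\to1+\frac{t\gamma}\eta,\qquad\operatorname{Re}z_t\to t(1+\sqrt\gamma)^2+\frac{(\eta-t\sqrt\gamma)^2}\eta,\qquad\frac{\operatorname{Im}z_1}y\to a(1-\sigma^2\kappa).
$$

*(b) The measure $\sum_i\langle u_i,v_j\rangle^2\delta_{\lambda_i}$ converges weakly to a probability measure whose only atom in $(0,\infty)$ is $q\,\delta_{\lambda_*}$. In particular, $Q_j\le q+o_P(1)$.*

*Proof.* (a) Cauchy–Schwarz gives $|g|^2\le(K/n)\operatorname{Im}g/y\to0$. Regard $z_t$ as a rational function of $(z,g)$ with real coefficients. Near $(\eta,0)$ it converges with its derivatives, and at $g=0$ its limit is $(z+t)(1+t\gamma/z)$. At $(\eta,0)$ the limiting derivatives are
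$$
\partial_zz_t=1-t^2\gamma/\eta^2,\qquad\partial_gz_t=-t\big(2\eta+t(1+\gamma)\big).\tag{5}
$$
Hence $\operatorname{Im}z_t/y$ converges to $\partial_zz_t+\kappa\,\partial_gz_t$. This decreases in $t$, from $1$ to $a(1-\sigma^2\kappa)>0$. The other claims follow by substitution.

(b) Fix $z$ with $\operatorname{Im}z>0$ and $|z|>\sqrt\gamma$. Then $g\to0$ and $z_t\to(z+t)(1+t\gamma/z)$, so Lemma III.1 applies. With $J(z)=(1+z)(1+\gamma/z)$, it gives
$$
v_j^{\mathsf T}(S-J(z))^{-1}v_j\to\frac z{(z+\gamma)(\eta-z)}.
$$
The map $J$ sends this domain conformally onto the upper half-plane. The limit behaves like $-1/J$ at infinity, so it is the Stieltjes transform of a probability measure. It can be unbounded only near $z=\eta$ and $z=-\gamma$, where $J=\lambda_*$ and $J=0$. The mass at $\lambda_*$ is $J'(\eta)\eta/(\eta+\gamma)=q$. The last claim follows from (4). ∎

### C. Rotating nearly equal spikes

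Put $s_k=\sqrt{\ell_k}$. Let $M_k$ be the largest integer $M$ for which at least $M$ indices $l$, counting $k$ itself, satisfy $n(s_l-s_k)^2\le1/M$. From now on, $(u_i)$ is chosen uniformly among the ordered orthonormal eigenbases of $S$. This randomizes the signs and the basis of the kernel.

**Lemma III.3 (Rotation).** *For every integer $r\ge1$,*
$$\mathbb E\sum_{i\le d}\langle u_i,v_k\rangle^{2r}\le(Cr)^rM_k^{1-r}.$$

*Proof.* Take a set $\mathcal B\ni k$ of $M=M_k$ such indices. Let $\mathbb P'$ be the law obtained by replacing $s_l$ with $s_k$ for all $l\in\mathcal B$. This is a Gaussian shift, so
$$
\mathbb E'\Big(\frac{d\mathbb P}{d\mathbb P'}\Big)^2=\exp\Big(n\sum_{l\in\mathcal B}(s_l-s_k)^2\Big)\le e.\tag{6}
$$
Under $\mathbb P'$, the law of $Y$ is unchanged when the same rotation is applied to $(v_l)_{l\in\mathcal B}$ and to $(f_l)_{l\in\mathcal B}$. We may therefore replace $v_k$ by an independent uniform unit vector in $V=\operatorname{span}(v_l)_{l\in\mathcal B}$. The moments of the uniform law on a sphere give, for integers $s\ge1$,
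$$
\mathbb E'\sum_i\langle u_i,v_k\rangle^{2s}\le\frac{(2s-1)!!}{M^s}\,\mathbb E'\sum_i\|P_Vu_i\|^{2s}\le s^sM^{1-s}.
$$
Since $\sum_i\langle u_i,v_k\rangle^2=1$, we have $(\sum_i\langle u_i,v_k\rangle^{2r})^2\le\sum_i\langle u_i,v_k\rangle^{4r-2}$. Apply Cauchy–Schwarz with (6), and take $s=2r-1$. ∎

### D. Proof of Theorem II.4

*Part (a).* Choose $y$ such that $ny^2\to\infty$ and $y^2(nD+K)\to0$, and put $z=\ell_j+\mathrm iy$. Then $\operatorname{Im}g/y\le D+(ny^2)^{-1}\to0$, so Lemma III.2(a) applies with $\kappa=0$.

Let $P=\sum_{k\ne j}v_kv_k^{\mathsf T}$. We have $y\,v_j^{\mathsf T}G_0v_j=\mathrm i$ and $y|\operatorname{tr}PG_0|\le y\sqrt{KnD}\to0$. Hence, uniformly in $t$,
$$
y\,v_j^{\mathsf T}G_tv_j-\mathrm i/b_t\to0,\qquad y\operatorname{tr}PG_t\to0.\tag{7}
$$
Let $I_t(R)$ be the interval with center $\operatorname{Re}z_t$ and radius $Ry$. Eigenvalues outside it contribute at most $1/R$ to $|y\,v_j^{\mathsf T}G_tv_j|$. So there is a constant $R_0$ such that, with probability tending to one, every $I_t(R_0)$ contains an eigenvalue of $S_t$.

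Fix $R\ge2R_0$. The imaginary part of the second limit in (7) gives, uniformly in $t$,
$$
\sum_{\lambda_i(S_t)\in I_t(R)}\|Pu_i(S_t)\|^2\to0.\tag{8}
$$
Suppose that $I_t(R)$ contains two eigenvalues. Their eigenvectors span a unit vector $u\perp v_j$, and $\|Pu\|=o(1)$ by (8). Thus $\|P_0u\|\to1$, where $P_0$ projects onto the complement of all the spikes.

On the other hand, $u=Y_tf$ with $\|f\|^2\le(\operatorname{Re}z_t-Ry)^{-1}$. Since $P_0A=0$,
$$\|P_0u\|^2\le\frac{\|X_t\|^2}{\operatorname{Re}z_t-Ry}\le1-c.$$
The last step uses Lemma III.2(a) and the bound $\|X_t\|\le\sqrt t(1+\sqrt\gamma)+o_P(1)$. That bound is uniform in $t$, by a finite grid and Lévy's maximal inequality. This is a contradiction.

So, with probability tending to one, every $I_t(R)$ contains exactly one eigenvalue, and that eigenvalue lies in $I_t(R_0)$. By continuity its index does not depend on $t$. At $t=0$ the index is $j$. Now (8) gives $\|Pu_j\|\to0$. Since $R$ is arbitrary, (7) gives
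$$
\frac{y\,\langle u_j,v_j\rangle^2}{\lambda_j-z_1}\to\frac{\mathrm i}{1+\gamma/\eta}.\tag{9}
$$
Take reciprocals and imaginary parts. Since $\operatorname{Im}z_1/y\to a$, we obtain $\langle u_j,v_j\rangle^2\to q$.

*Part (b).* Along subsequences, $\sqrt n\min_{k\ne j}|\ell_k-\ell_j|$ either diverges or is bounded.

Suppose first that it diverges. The function $y\mapsto\operatorname{Im}g(\ell_j+\mathrm iy)/y$ decreases continuously to zero, and it is at least $D/2$ when $y$ is the smallest gap. Fix $0<\kappa<\min(\sigma^{-2},\liminf D/2)$, and choose $y$ at which the function equals $\kappa$. Then $ny^2\to\infty$ and $y^2\le K/(\kappa n)\to0$.

Consider the event $Q_j\ge q-\epsilon_n$, with maximizing index $i$. Outside an event of vanishing probability, Lemma III.2(b) and (4) force $\lambda_i\to\lambda_*$ and $Q_j\to q$. They also leave total weight $o(1)$ for the other eigenvalues within $\sqrt y$ of $\operatorname{Re}z_1$. Therefore
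$$y\,v_j^{\mathsf T}G_1v_j=\frac{yq}{\lambda_i-z_1}+o(1).$$
By Lemma III.1(ii), the left side tends to $\mathrm i/(1+\gamma/\eta)$. As in (9), this requires $\operatorname{Im}z_1/y\to a$. But the limit is $a(1-\sigma^2\kappa)$, so the event has vanishing probability.

Suppose next that $|\ell_k-\ell_j|=O(n^{-1/2})$ for some $k\ne j$. As in (6), setting $\ell_k=\ell_j$ gives a likelihood ratio with bounded second moment. It therefore suffices to treat $\ell_k=\ell_j$. We may then replace $v_j$ by an independent uniform unit vector in $V=\operatorname{span}(v_j,v_k)$.

Lemma III.2(b), applied to finite nets of the unit circle of $V$, gives $\max_{i\le K}\|P_Vu_i\|^2\le q+o_P(1)$. At most $4/q$ indices have $\|P_Vu_i\|^2\ge q/2$. For each of them, the directions with overlap at least $q-\epsilon_n$ form a set of measure $o_P(1)$. ∎

### E. Proof of Theorem II.1

The following three lemmas are proved in Appendix B.

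**Lemma III.4 (Gaussian comparison).** *Under (1) and (2), there are an event $\mathcal G$ with $\mathbb P(\mathcal G^c)=o(1/K)$ and variables $\xi_1,\dots,\xi_K$ with the following properties. The law of $\xi$ restricted to $\mathcal G$ is at most $C$ times $\mathcal N(0,I_K)$. Uniformly on $\mathcal G$ and in $k,l$,*
$$
\ell_k=\eta+o(1),\qquad\sqrt n\,(\ell_k-\ell_l)=(1+o(1))\,\eta\sqrt{3/p}\,(\xi_k-\xi_l).
$$

Estimates in probability for Gaussian samples therefore hold for $\xi$. The next lemma is stated for $j\le(K+1)/2$. Its mirror image covers the other ranks.

**Lemma III.5 (Spacings).** *Let $\xi_{(1)}>\dots>\xi_{(K)}$ be an ordered standard Gaussian sample, and let $j\le(K+1)/2$.*

*(i) There is $R=O_P(1)$ such that $|\xi_{(k)}-\xi_{(j)}|\ge|k-j|/(R\varrho_j)$ for all $k\le2j$, and, for all $r\ge1$,*
$$\sum_{|k-j|\ge r}(\xi_{(k)}-\xi_{(j)})^{-2}\le R\big(\varrho_j^2/r+K/h_j^2\big).$$

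*(ii) For fixed $M$ with $j+M\le K$, we have $\xi_{(j)}-\xi_{(j+M)}=O_P(1/\varrho_j)$.*

*(iii) If $r\to\infty$ and $r=o(j)$, then $\max_{|k-j|\le r}|\varrho_j(\xi_{(j)}-\xi_{(k)})-(k-j)|=o_P(r)$.*

**Lemma III.6 (Isolated energies).** *Under (1) and (2), $\mathbb E\,\#\{k:M_k<M\}\le CN_*M^2$ for all $M\ge1$.*

Since $pK\le1$ and $K/\bar j\le e^{h_j^2}$, we have $pK/h_j^2\le C\min(h_j^{-2},\ \tau_je^{2h_j^2}/K)$. Hence
$$
\tau_j/K\to0\quad\Longrightarrow\quad pK/h_j^2\to0.\tag{10}
$$

*Part (a).* Lemmas III.4 and III.5(i) give $D=O_P(\tau_j+pK/h_j^2)$, which tends to zero by (10). Apply Theorem II.4(a).

*Part (b).* Since $\tau_j\le C\bar j^{\,2}$, we have $\bar j\to\infty$. For each fixed $M$, Lemma III.5(ii) gives $M$ further energies within $O_P((n\tau_j)^{-1/2})$ of $\ell_{(j)}$. Hence $M_{(j)}\to\infty$. Lemma III.3 with $r=2$ gives $\mathbb E[Q_{(j)}^2\mid A]\le C/M_{(j)}\to0$.

*Part (c).* Lemma III.5(ii) gives $1/D=O_P(1)$. Theorem II.4(b) holds for every sequence with $D\ge c$, and hence uniformly over such signals. This proves the upper bound.

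For the lower bound, take $r\to\infty$ with $r=o(\sqrt n)$ and $\epsilon_nr^2\to0$. Put $y=r/\sqrt n$ and $z=\ell_{(j)}+\mathrm iy$. If $K$ is bounded, then $\operatorname{Im}g/y\le K/r^2\to0$. If $K\to\infty$, then Lemma III.5(i) and (10) give
$$\operatorname{Im}g/y\le(2r+1)/r^2+O_P(\tau_j/r+pK/h_j^2)\to0 .$$
Lemma III.1 and (4) now show that, with probability tending to one,
$$
c/y\le\operatorname{Im}v_{(j)}^{\mathsf T}G_1v_{(j)}\le Q_{(j)}\operatorname{Im}\operatorname{tr}G_1+Cy\le CnyQ_{(j)}+Cy.
$$
Thus $Q_{(j)}\ge c/r^2\ge\epsilon_n$. ∎

### F. Proof of Theorem II.2

Combine Lemmas III.3 and III.6, summing over dyadic ranges of $M_k$. For all integers $r\ge4$ and $M\ge1$, this gives
$$
\mathbb E\sum_{k:\,M_k\ge M}\ \sum_{i\le d}\langle u_i,v_k\rangle^{2r}\le(Cr)^rN_*M^{3-r}=:\Sigma.\tag{11}
$$

*Part (a).* The upper bound follows from (11) with $r=4$ and $M=1$.

For the lower bound, there is $c_0>0$ such that, for large $n$, $\mathbb P(\langle u_j,v_{(j)}\rangle^2\ge\delta)\ge1/2$ whenever $\tau_j\le c_0$. Otherwise a subsequence would contradict Theorem II.1(a). For small $\epsilon$ and $j\le\epsilon N_*$, the definition of $N_*$ gives $\tau_j\le C\epsilon^2\log(e/\epsilon)\le c_0$. Also $\tau_1\to0$. Hence the first $\max(1,\lfloor\epsilon N_*\rfloor)$ ranks all qualify.

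*Part (b).* Let $U=[u_1\cdots u_d]$, $\Lambda=(\lambda_i)$, $O_{ik}=\langle u_i,v_k\rangle$ and $\mathcal K=\{k:M_k\ge M\}$.

The joint law of the data and the frame is rotation invariant. Thus $U$ is Haar distributed and independent of $(\Lambda,O,\mathcal K)$. The signs of the $u_i$ are random, so given $\Lambda$ the law of $(O,\mathcal K)$ is invariant under sign changes of the rows of $O$.

For $\epsilon>0$, define
$$J_i=\mathbb E\Big[\sum_{k\in\mathcal K}O_{ik}^{2r}\,\Big|\,\Lambda\Big],\qquad W=\operatorname{span}\{u_i:J_i>\epsilon\}.$$
By (11), $\mathbb E\dim W\le\Sigma/\epsilon$.

Let $\hat v_l'=\sum_{i:J_i\le\epsilon}c_iu_i$ be the part of $\hat v_l$ orthogonal to $W$. Its coefficients are functions of $(U,\Lambda)$, and $\sum c_i^2\le1$. Khintchine's inequality for the row signs, followed by Jensen's inequality, gives
$$
\mathbb E\Big[\sum_{k\in\mathcal K}\langle\hat v_l',v_k\rangle^{2r}\,\Big|\,U,\Lambda\Big]\le r^r\sum_{i:J_i\le\epsilon}c_i^2J_i\le r^r\epsilon.
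$$
If $\langle\hat v_l,v_k\rangle^2\ge\delta$, then $\|P_Wv_k\|^2\ge\delta/4$ or $\langle\hat v_l',v_k\rangle^2\ge\delta/4$. The first alternative holds for at most $4\dim W/\delta$ indices. Adding the indices outside $\mathcal K$, the expected number recovered is at most
$$
CN_*M^2+\frac{4\Sigma}{\delta\epsilon}+N\Big(\frac{4r}\delta\Big)^r\epsilon.
$$
After optimizing $\epsilon$, the last two terms are at most $\sqrt{NN_*}\,M^{3/2}(C_1r^2/M)^{r/2}$ for a constant $C_1$. Choose $r=\lceil4+\log(1+N/N_*)\rceil$ and $M=\lceil eC_1r^2\rceil$. The total is at most $CN_*r^4$. ∎

### G. Proof of Theorem II.3

Write $\Gamma=\Gamma_j=\pi\sigma^2\tau_j/(3\eta^2)$. The hypotheses give $pK/h_j^2\to0$. Since $\bar jh_j^4\le CK$, we have $\Gamma/\bar j\asymp p\bar jh_j^2\le CpK/h_j^2\to0$.

Define $y$ by $ny^2=\pi\sigma^2\Gamma$. Then $ny^2\to\infty$ and $y^2\le CK/n\to0$. In this section $y$ is a unit of length, and the spectral parameter is $z=\ell_{(j)}+y\zeta$.

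*The initial density.* By Lemma III.4,
$$\tilde\ell_k:=(\ell_{(k)}-\ell_{(j)})/y=(1+o(1))\,\varrho_j(\xi_{(k)}-\xi_{(j)})/\Gamma.$$
By Lemma III.5(iii), $\Gamma^{-1}\sum_k\delta_{\tilde\ell_k}$ converges vaguely to Lebesgue measure. By Lemma III.5(i),
$$\Gamma^{-1}\sum_{|k-j|>R\Gamma}\tilde\ell_k^{-2}=O_P(1/R+pK/h_j^2).$$
So for every $\zeta$ in the upper half-plane,
$$
\frac{\sigma^2}y\operatorname{Im}g(\ell_{(j)}+y\zeta)=\frac1{\pi\Gamma}\sum_k\operatorname{Im}\frac1{\tilde\ell_k-\zeta}\to1.
$$
This convergence is locally uniform by Harnack's inequality. By analyticity, $g(\ell_{(j)}+y\zeta)$ varies by $o(y)$ as $\zeta$ ranges over a compact set.

*The final density.* For $\operatorname{Im}\zeta>1$, Lemma III.2(a) applies with $\kappa=1/(\sigma^2\operatorname{Im}\zeta)$. Let $x_*$ be the value of $\operatorname{Re}z_1$ at $\zeta=2\mathrm i$. By (5),
$$z_1=x_*+ay\,\omega+o(y),\qquad\omega=\zeta-\mathrm i.$$
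Put $\tilde\lambda_i=(\lambda_i-x_*)/(ay)$. Parts (ii) and (i) of Lemma III.1 give, for every $\omega$ in the upper half-plane,
$$
\sum_i\frac{\langle u_i,v_{(j)}\rangle^2}{\tilde\lambda_i-\omega}\to-\frac q{\omega+\mathrm i},
$$
$$
\frac1\Gamma\sum_i\operatorname{Im}\frac1{\tilde\lambda_i-\omega}\to\frac{\pi a\big(1+\sigma^2\gamma\eta^{-2}(1+\operatorname{Im}\omega)\big)}{(1+\gamma/\eta)^2}=\pi+C\operatorname{Im}\omega.
$$
The last equality uses $a(1+\sigma^2\gamma/\eta^2)=(1+\gamma/\eta)^2$.

By the continuity theorem for Nevanlinna functions, $\sum_i\langle u_i,v_{(j)}\rangle^2\delta_{\tilde\lambda_i}$ converges vaguely to $q$ times the standard Cauchy law. Likewise, $\Gamma^{-1}\sum_i\delta_{\tilde\lambda_i}$ converges vaguely to Lebesgue measure.

*The central index.* Take $\zeta=2\mathrm i$. The function $\chi(x)-\mathbf 1_{x>0}$ is bounded, odd away from zero, and $O(|x|^{-3})$. At $t=0$ and $t=1$, the local eigenvalue density is asymptotically constant. At both times, the arguments $x_i$ of $\chi$ satisfy
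$$\sum_i(1+x_i^2)^{-1}=\operatorname{Im}z_t\operatorname{Im}\operatorname{tr}G_t=O_P(\Gamma),$$
which controls the tails. Hence $\Xi_0=j+o_P(\Gamma)$ and $\Xi_1=\#\{i:\lambda_i>x_*\}+o_P(\Gamma)$.

Lemma III.1(iii) gives $\Xi_1-\Xi_0=o_P(\Gamma)$. Therefore $\tilde\lambda_i=-(i-j)/\Gamma+o_P(1)$ uniformly for $|i-j|\le R\Gamma$, and the theorem follows. ∎

## IV. Conclusion

In a symmetric mixture, the sample covariance identifies subpopulations that the population covariance cannot. The weighted energy $p\beta$ decides whether the outliers appear. The probability $p$ and the number $K$ decide how many of their eigenvectors correspond to single subpopulations. That number has order $N_*$, it is attained at the ends of the outlier cluster, and it is optimal for estimators based on $S$ in the sense of Theorem II.2(b).

We have not identified the limit law of the overlap when $\tau_j\asymp1$, and we have not optimized the logarithmic factor in Theorem II.2(b). The proofs use Gaussian noise. The impossibility result concerns functions of $S$ and makes no claim about methods that use the individual observations.

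## Appendix A. Transport of the Resolvent

*Proof of Lemma III.1.* Put $\gamma_n=d/n$, $\hat m=\frac1n\operatorname{tr}G_t$ and $\Delta=\hat m-m_t$. Differentiation gives
$$\dot m_t=m_t^2,\qquad\dot b_t=-m_tb_t,\qquad\dot z_t=1-\gamma_n-2z_tm_t.$$
We drop the subscript $t$ from matrices. We have $dS=dZ+I\,dt$, where $dZ=dX\,Y^{\mathsf T}+Y\,dX^{\mathsf T}$, and
$$dZ\,G\,dZ=\tfrac1n\big(2GS+\operatorname{tr}(GS)I+\operatorname{tr}(G)S\big)\,dt.$$
Using $GS=I+z_tG$, Itô's formula becomes
$$
dG=-G\,dZ\,G+\Big[\hat mG+2z_t\Delta\,G^2+\frac2n(G^2+z_tG^3)\Big]dt.\tag{12}
$$
For a projector $P$, put $\Theta=\operatorname{tr}PG$. The spectral decomposition gives
$$
|\operatorname{tr}PG^2|\le\|PG\|_F^2\le\frac{C\operatorname{Im}\Theta}y,\qquad|\operatorname{tr}PG^3|\le\frac{C\operatorname{Im}\Theta}{y^2},\qquad\|Y^{\mathsf T}G\|^2\le\frac C{y^2}.
$$
The martingale part of $\Theta$ therefore has quadratic variation rate
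$$\frac4n\|Y^{\mathsf T}GPG\|_F^2\le\frac{C\operatorname{Im}\Theta}{ny^3}.$$

(i) Stop the process when $|\Delta|=y$. Until then, $|\hat m|\le C$ and $\operatorname{Im}\hat m\le Cy$. The normalized trace of (12) gives
$$|\Delta_t|\le C\int_0^t|\Delta_s|\,ds+\frac C{ny}+|\mathcal M_t|,$$
where $\mathcal M$ is a martingale with quadratic variation at most $C/(ny)^2$. The inequalities of Doob and Gronwall give $\sup_t|\Delta_t|=O_P(1/(ny))=o_P(y)$. So, with probability tending to one, the process is never stopped.

(ii) Stop also when $|b_t\Theta_t-\Theta_0|=1/y$. Until then, $|\Theta|\le C/y$. By (12), the drift of $b_t\Theta_t$ is $O(|\Delta|/y^2+1/(ny^3))$, and its quadratic variation is $O(1/(ny^4))$. Hence
$$y\sup_t|b_t\Theta_t-\Theta_0|=O_P((ny^2)^{-1/2})\to0,$$
and this stopping time is also avoided.

(iii) With the principal logarithm,
$$\pi\Xi_t=\pi d+\operatorname{Im}\operatorname{tr}\log(S-z_t)+\operatorname{Im}z_t\operatorname{Re}\operatorname{tr}G.$$
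Itô's formula gives
$$
d\operatorname{tr}\log(S-z_t)=\operatorname{tr}(G\,dZ)+\Big[nz_t(m_t^2-\Delta^2)-\tfrac1n\operatorname{tr}G^2S\Big]dt.
$$
Before the stopping time in (i), both $\frac1n\operatorname{tr}G^2S$ and the quadratic variation rate $\frac4n\|Y^{\mathsf T}G\|_F^2$ are bounded. Also $n\Delta^2=o_P(1)$ and $ny\Delta=O_P(1)$. Up to $O_P(1)$, the increment $\pi(\Xi_1-\Xi_0)$ therefore equals
$$
n\int_0^1\Big[\operatorname{Im}(z_tm_t^2)+\frac d{dt}\big(\operatorname{Im}z_t\operatorname{Re}m_t\big)\Big]dt=-2n\int_0^1\operatorname{Im}z_t\,(\operatorname{Im}m_t)^2\,dt=O(ny^3).\qquad∎
$$

## Appendix B. The Sampled Energies

*Proof of Lemma III.4.* Put $\mu=np$. Write $\ell_k=\eta W_k/\mu$, where $W_k$ is chi-square with $n_k$ degrees of freedom and $n_k$ is the size of subpopulation $k$. Let
$$x_k=\frac{W_k-\mu}{\sqrt{3\mu}},\qquad R_n=(\mu\log K)^{1/4},\qquad\mathcal G=\{\max_k|x_k|\le R_n\}.$$
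Since $\log K\ll R_n^2\ll\mu$, Bernstein's inequality gives $\mathbb P(\mathcal G^c)\le2Ke^{-cR_n^2}=o(1/K)$. On $\mathcal G$ we have $\ell_k=\eta+o(1)$.

**Step 1: removing the dependence.** Let $\tilde{\mathbb P}$ make the counts independent Poisson variables, with mean $\mu$ for each subpopulation and mean $n-K\mu$ for the background. Let $n'$ be their sum. The true law is $\tilde{\mathbb P}$ conditioned on $n'=n$. Thus the density of the true law of $W$ relative to its Poissonized law is at most $C\sqrt n\,\tilde{\mathbb P}(n'=n\mid W)$.

Given $W$, the counts are independent. For $W_k=w\in[\mu/2,2\mu]$, the count $n_k$ has weights
$$\omega_r=\frac{(\mu\sqrt{w/2})^r}{r!\,\Gamma(r/2)},\qquad r\ge1.$$
This sequence is log-concave, with $\omega_{r+1}/\omega_r\asymp(\mu/r)^{3/2}$. The second differences of $\log\omega_r$ are $O(1/r)$. Its mode therefore has order $\mu$, and $\omega_r$ is comparable to its maximum on $\sqrt\mu$ consecutive integers. So no atom exceeds $C/\sqrt\mu$, and the variance is at least $c\mu$.

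On $\mathcal G$, it follows that $n'$ is conditionally log-concave with variance at least $cn$. Every atom of a log-concave integer law is at most $2/\sqrt{1+4\operatorname{Var}}$ [20]. The density ratio is therefore bounded on $\mathcal G$.

**Step 2: the Gaussian quantile map.** Under $\tilde{\mathbb P}$, the $x_k$ are independent, with distribution function $F$ and with density $f_\mu$ away from the atom $W_k=0$. Conditioning on $n_k$ and using the local limit theorem for chi-square laws shows that $f_\mu\to\varphi$ locally uniformly.

For $|x|\le R_n$, define $\nu$ by $\nu^3=1+x\sqrt{3/\mu}$. Tilt the law of $W_k$ by $\exp((1-\nu^{-2})W_k/2)$. The moment generating function shows that the tilted law is that of $\nu^2\chi^2_{\operatorname{Poi}(\nu\mu)}$, whose mean is $\mu+x\sqrt{3\mu}$. Hence, with $x'=(1+o(1))x$,
$$
\frac{f_\mu(x+u)}{f_\mu(x)}=e^{-x'u}\,\frac{f_{\nu\mu}(\nu^{-5/2}u)}{f_{\nu\mu}(0)}.
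$$
For $x\ge0$, integrate over $u>0$. Local uniform convergence and tightness give, uniformly in $0\le x\le R_n$,
$$\frac{1-F(x)}{f_\mu(x)}=(1+o(1))\int_0^\infty e^{-xu-u^2/2}\,du=\frac{1+o(1)}{H(x)},\qquad H=\frac\varphi{1-\Phi}.$$
Put $\psi=\Phi^{-1}\circ F$. Then $\psi'(x)=(1+o(1))H(x)/H(\psi(x))$ and $\psi(0)\to0$. The function $H$ is Lipschitz and has order $1+x$ on $[0,\infty)$. Integration gives $\psi(x)=x+o(1+x)$, and hence $\psi'\to1$ uniformly. The lower tail gives the same conclusion for $x\le0$. The variables $\xi_k=\psi(x_k)$ have the stated properties. ∎

*Proof of Lemma III.5.* Put $U_k=1-\Phi(\xi_{(k)})$ and $\mathcal I=\varphi\circ\Phi^{-1}$. Then
$$|\xi_{(k)}-\xi_{(j)}|=\Big|\int_{U_j}^{U_k}\frac{du}{\mathcal I(u)}\Big|.$$
The function $\mathcal I$ is concave and symmetric about $1/2$. It is at most $Cu\sqrt{\log(e/u)}$, and comparable to this on $(0,1/2]$.

Represent $U_k$ as $E_k/E_{K+1}$, where $E_k$ is a sum of $k$ independent exponential variables. Apply the strong law of large numbers starting from $0$, and on each side of $j$. With probability at least $1-\epsilon$, and with constants depending on $\epsilon$, we get for all $k$
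$$U_k\asymp k/K,\qquad|U_k-U_j|\ge c|k-j|/K.$$

(i) For $k\le2j$, we have $\mathcal I\le C\varrho_j/K$ on the interval of integration. This gives the first bound. For $k>2j$, we have $\mathcal I(u)\le Ch_ju$ there, so
$$\xi_{(j)}-\xi_{(k)}\ge c\log(U_k/U_j)/h_j\ge c\log(k/j)/h_j.$$
Finally, $\sum_{2j<k\le K}\log^{-2}(k/j)\le CK/h_j^4$. Summing the two bounds proves (i).

(ii) We have $U_{j+M}-U_j=O_P(1/K)$. With probability at least $1-\epsilon$, both points lie in $[cj/K,1-c]$, where $\mathcal I\ge c\varrho_j/K$.

(iii) Uniformly for $|k-j|\le r$, the law of large numbers gives $K(U_k-U_j)=k-j+o_P(r)$ and $U_k=(1+o_P(1))j/K$. So $\mathcal I=(1+o_P(1))\varrho_j/K$ on the interval of integration. ∎

*Proof of Lemma III.6.* The event $\mathcal G^c$ contributes $o(1)$, and $N_*\ge c$. On $\mathcal G$, the inequality $|\xi_l-\xi_k|\le c\sqrt{p/M}$ implies $n(s_l-s_k)^2\le1/M$. At the cost of a constant factor, we may take $\xi$ to be Gaussian.

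Given $\xi_k=x$, the number of other such indices $l$ is binomial with mean at least $cK\varphi(x)\sqrt{p/M}$. Put $\epsilon=(pK^2)^{-1/2}$. By Chernoff's bound, this number is less than $M$ with probability at most $C\min(1,M^3\epsilon^2/\varphi(x)^2)$.

The expected count is therefore at most $CK\Psi(M^{3/2}\epsilon)+o(1)$, where
$$
\Psi(\epsilon)=\int\varphi\,\min\Big(1,\frac{\epsilon^2}{\varphi^2}\Big)dx\asymp\min\Big(1,\frac\epsilon{\sqrt{\log(2+1/\epsilon)}}\Big).
$$
The last estimate follows by splitting the integral where $\varphi=\epsilon$. It shows that $K\Psi(\epsilon)\asymp N_*$ and $\Psi(M^{3/2}\epsilon)\le CM^2\Psi(\epsilon)$. ∎

## Appendix C. Equicorrelated Subpopulations

Fix $\theta\in(0,1)$. Let $v_k=\sqrt\theta\,w_0+\sqrt{1-\theta}\,w_k$, where $w_0,\dots,w_K$ are orthonormal. Any two spikes have correlation $\theta$, and $w_k$ is the part specific to subpopulation $k$. The Gram matrix $L$ has the eigenvalue $\eta=(1-\theta)p\beta$ with multiplicity $K-1$.

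**Proposition C.1.** *Assume (1) with these spikes, and (2) with this definition of $\eta$. Suppose that $K\to\infty$ and $pK^2\ge\log^4K$, which includes the balanced mixture. Define $Q_k$ using $w_k$ in place of $v_k$. Then $Q_{(j)}\to q$ if $\tau_j\to0$, and $Q_{(j)}\to0$ if $\tau_j\to\infty$. Theorem II.2 holds for the vectors $w_k$, with $(w_0,\dots,w_K)$ uniformly random in part (b).*

*Proof.* Put $\ell_k=s_k^2=\eta W_k/(np)$ and $\omega^2=\theta/(1-\theta)$. Then
$$A=\sum_ks_k(w_k+\omega w_0)f_k^{\mathsf T},$$
and Lemmas III.4–III.6 are unchanged.

*Rotation.* In Lemma III.3, equalizing a block now costs at most $e^{1+\omega^2}$ in (6). The equalized law is invariant under those rotations of the block that fix its average $\bar w=M^{-1}\sum_{l\in\mathcal B}w_l$.

Write $w_k=\bar w+w_k'$. Then $\|\bar w\|^2=1/M$, and these rotations move $w_k'$ uniformly in a space of dimension $M-1$. For $M\ge2$,
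$$\mathbb E'\sum_i\langle u_i,w_k\rangle^{2s}\le4^s\big(M^{-s}+s^s(M-1)^{1-s}\big)\le(Cs)^sM^{1-s}.$$
So Lemma III.3 holds for $w_k$. The claim for $\tau_j\to\infty$ and the upper bounds of Theorem II.2 follow as before.

*Unmixing.* Let $\tau_j\to0$, and relabel so that the $\ell_k$ decrease. We take $j\le(K+1)/2$; the other case is the same with the signs of $T_1$ and $u$ below reversed. Put
$$T_1=\sum_{k\ne j}\frac{\ell_k}{\ell_j-\ell_k},\qquad T_2=\sum_{k\ne j}\frac1{(\ell_j-\ell_k)^2}.$$
The hypotheses give $\varrho_j=o(K/\log^2K)$. By Lemma III.5(i) and (10),
$$T_2=O_P\big(np(\varrho_j^2+K)\big),\qquad T_2=o_P(n).$$
The terms of $T_1$ with $k<j$ total $O_P(\sqrt{np}\,\varrho_j\log K)$ in absolute value. Since $\max_k|\xi_k|\le2\sqrt{\log K}$ with probability tending to one, the other terms total at least $c\sqrt{np}\,K/\sqrt{\log K}$. Hence $T_1\to\infty$ and $T_1/\sqrt{T_2}\to\infty$.

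The squared singular values of $A$ are the eigenvalues of $\operatorname{diag}(\ell)+\omega^2ss^{\mathsf T}$. They are the numbers $\ell_j+u$ that solve
$$
\frac{\ell_j}u+\sum_{k\ne j}\frac{\ell_k}{\ell_j+u-\ell_k}=\omega^{-2}.
$$
For $|u|\le r:=\frac12T_2^{-1/2}$, the sum equals $T_1+O(\sqrt{T_2})$. There is therefore exactly one root in $[-r,r]$, namely $u=-(1+o(1))\ell_j/T_1=o(r)$.

The corresponding eigenvector has coordinates proportional to $s_k/(\ell_j+u-\ell_k)$. Its squared mass outside coordinate $j$ is $O(u^2T_2)\to0$. The left singular vector of $A$ thus has squared overlap $1-o(1)$ with $w_j$.

The roots interlace the $\ell_k$. One neighboring root is at distance at least $r$ from this one. Each remaining root lies beyond a distinct $\ell_k$ with $k\ne j$, so its distance is at least $|\ell_k-\ell_j|/2$. For this singular value, $D\le CT_2/n\to0$.

Theorem II.4(a) and Lemma III.2(b) give $Q_{(j)}\to q$. The lower bound of Theorem II.2(a) follows as in Section III-F. ∎

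## References

[1] P.-L. Delacour, S. Wahls, J. M. Spraggins, L. Migas, and R. Van de Plas, "Signal recovery using a spiked mixture model," *IEEE Trans. Signal Process.*, 2025.

[2] P.-L. Delacour and R. Van de Plas, "Phase transition of eigenvalues of covariances from the spiked mixture model in high-dimensional regimes," arXiv:2607.12667, 2026.

[3] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, vol. 33, 2005.

[4] D. Paul, "Asymptotics of sample eigenstructure for a large dimensional spiked covariance model," *Statist. Sinica*, vol. 17, 2007.

[5] F. Benaych-Georges and R. R. Nadakuditi, "The singular values and vectors of low rank perturbations of large rectangular random matrices," *J. Multivariate Anal.*, vol. 111, 2012.

[6] Z. Bai and J. Yao, "Central limit theorems for eigenvalues in a spiked population model," *Ann. Inst. Henri Poincaré Probab. Stat.*, vol. 44, 2008.

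[7] A. Bloemendal, A. Knowles, H.-T. Yau, and J. Yin, "On the principal components of sample covariance matrices," *Probab. Theory Related Fields*, vol. 164, 2016.

[8] J. Huang, "Mesoscopic perturbations of large random matrices," *Random Matrices Theory Appl.*, vol. 7, 2018.

[9] Y. Shmalo, "Mesoscopic rectangular spikes under subspace local laws: outlier values and singular subspaces," arXiv:2608.19594, 2026.

[10] N. Rosenzweig and C. E. Porter, "'Repulsion of energy levels' in complex atomic spectra," *Phys. Rev.*, vol. 120, 1960.

[11] V. E. Kravtsov, I. M. Khaymovich, E. Cuevas, and M. Amini, "A random matrix model with localization and ergodic transitions," *New J. Phys.*, vol. 17, 2015.

[12] P. von Soosten and S. Warzel, "The phase transition in the ultrametric ensemble and local stability of Dyson Brownian motion," arXiv:1705.00923, 2017.

[13] P. von Soosten and S. Warzel, "Non-ergodic delocalization in the Rosenzweig–Porter model," arXiv:1709.10313, 2017.

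[14] L. Benigni, "Eigenvectors distribution and quantum unique ergodicity for deformed Wigner matrices," arXiv:1711.07103, 2017.

[15] Y. V. Fyodorov, M. Shcherbina, and T. Shcherbina, "Eigenvector occupation statistics and extremes in the Rosenzweig–Porter model," arXiv:2611.12858, 2026.

[16] J. O. Lee and K. Schnelli, "Extremal eigenvalues and eigenvectors of deformed Wigner matrices," arXiv:1310.7057, 2013.

[17] G. Cipolloni, L. Erdős, and J. Henheik, "On a Rosenzweig–Porter-type model," arXiv:2607.02446, 2026.

[18] R. B. Dozier and J. W. Silverstein, "On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices," *J. Multivariate Anal.*, vol. 98, 2007.

[19] N. Goyal, S. Vempala, and Y. Xiao, "Fourier PCA and robust tensor decomposition," in *Proc. STOC*, 2014.

[20] S. G. Bobkov, A. Marsiglietti, and J. Melbourne, "Concentration functions and entropy bounds for discrete log-concave distributions," *Combin. Probab. Comput.*, vol. 31, 2022.
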